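# How Much Can More Sites Reveal? A Square-Root Limit on the Growth of Reverse Predictivity from Noisy Single-Channel Sites

Claude

*Autonomous unpublished manuscript*

## Abstract

Reverse predictivity scores a model unit by how well recorded brain sites predict it. Zhang, Zeng and Sheng (2026) showed that a low score cannot establish that the brain lacks the unit, and they gave a formula for the growth of the score in large Gaussian populations. We ask how much faster it can grow in any other population. We consider the best linear readout, averaged over recordings that include each site independently with probability $p$. The sites have arbitrary tuning, independent noise, and a signal-to-noise ratio of at most $s$.

When each site returns one number, the odds of the mean score grow in $p$ with an exponent of at most $1+\min\{s,\sqrt{s/(1-p)}\}$. The standard argument gives $1+s$. We construct brains that attain the largest exponent within a factor of two for every $p$ and $s$, and asymptotically exactly as $p\to1$. We also determine, within a factor of five, the largest gain between any two recording sizes. Finally, we show that the square root is lost when a site may have arbitrarily many channels.

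## 1 Introduction

A neural network can be compared with a brain in two directions. The forward direction predicts recorded sites from the units of the model. The reverse direction, introduced by Muzellec and Kar (2026), predicts the units from the sites. Many units receive low reverse scores, and these scores rise little as sites are added. Such curves have been used to argue that the low scores are not an effect of sampling.

Zhang, Zeng and Sheng (2026) examined this argument. They proved that no recording can show that a brain lacks a unit. They expressed the score through a resolution limit, and they obtained a ceiling on what the brain holds by assuming a smallest variance for the components that carry the unit. The formula and the ceiling are for Gaussian populations in a proportional limit. They also recommend that a reverse score be reported with its curve against the number of sites.

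We ask what such a curve can do when the population is arbitrary. Sites can cooperate, because one site can cancel an unwanted signal in another. A curve can therefore stay low and then rise abruptly. Noise limits this cancellation, and the question is by how much.

The first result is a limit on steepness (Theorem 3.2). Let every site return one number with independent noise and a signal-to-noise ratio of at most $s$, and let a small random fraction of the sites be recorded. The odds of the mean score then grow with an exponent of at most about $1+\sqrt s$. Nothing is assumed about the dimension, the spectrum or the distribution of the tuning. An example attains at least half of the bound.

The second result is a ceiling under the same assumptions (Theorem 3.3). The mean score at one recording size bounds the mean score at every larger size, and the bound on the odds is the best possible up to a factor of five. It follows that a jump from near zero to near one, within a relative increase $u$ of a small recording, needs a signal-to-noise ratio of order $1/u^2$.

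The third result marks where this law ends (Theorem 3.7). If sites can have arbitrarily many channels, a signal-to-noise ratio of order $1/u$ is enough for a large gain. The square root therefore cannot follow from an argument that treats a site as a general positive operator of bounded norm.

## 2 Related Work

**Reverse comparison.** Our setting is that of Zhang et al. (2026). Their Proposition 3.6(a) bounds the mean score of any population by its unknown covariance, and part (b) gives the Gaussian formula. Kutluozen et al. (2026) bound a reverse score by the spectrum of the predicted system. We bound one reverse score by another.

**Number of neurons.** Moreno-Bote et al. (2014) and Kafashan et al. (2021) study how information saturates as neurons are added. Schwemmer et al. (2015) describe a network in which decoding improves faster than it would for independent neurons. Our results concern the extreme of this second behavior.

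**Subsets of predictors.** The closest earlier bound that we know is due to Das and Kempe (2011). By deleting one predictor at a time, they bound the growth of the best $R^2$ with the size of a subset by the exponent $1/\lambda_{\min}$, where $\lambda_{\min}$ is a least eigenvalue of the correlation matrix. For random subsets of noisy sites this argument gives $1+s$. The same factor appears in the leave-one-out analysis of Mourtada and Rosasco (2022).

Square roots of condition numbers are familiar from polynomial approximation of the inverse. The condition number of a population, however, grows with the number of sites whenever they share a component. Our bound involves only the variance of a single site.

**Tools.** We use Russo's (1981) formula for the derivative of an average over random subsets. The main lemma is modeled on the second-moment identity for the Poisson divergence (Last, 2016). The simple bound in Lemma A.3 is the dropout calculation of Wager et al. (2013).

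Our first example is a random tight frame. Its limiting equation is known from the work of Wachter (1980) and from sketching (LeJeune et al., 2024). What we add is that no brain is much steeper. The example with many channels was suggested by the gain that copies of a state give in quantum approximate counting (Aaronson et al., 2020; Belovs and Rosmanis, 2020). Its proof uses no result from that field.

## 3 What More Sites Can Show

### 3.1 Setting

Units and signals are centered functions of the stimulus, with covariance as the inner product. A unit $f$ has $\|f\|=1$. A *brain* is a finite list of signals $r_1,\dots,r_N$. Site $j$ returns $r_j+\varepsilon_j$, where the noise is centered and independent of the stimulus and of the other sites. We scale each site so that its noise has variance one.

The brain has *signal-to-noise ratio at most $s$* if $\|r_j\|^2\le s$ for every $j$. Equivalently, no site has a reliability above $s/(1+s)$. The best linear readout of a set $S$ of sites explains the share

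$$R(S)=1-\langle f,(I+T_S)^{-1}f\rangle,\qquad T_S=\sum_{j\in S}r_j\otimes r_j .\tag{1}$$

This is the reverse score of Zhang et al. We exclude the case in which $f$ is orthogonal to every signal, where all scores vanish.

**Definition 3.1 (Site curve, exponent and gain).** Let $S$ contain each site independently with probability $p$. The *site curve* is $\bar R(p)=\mathbb E R(S)$, and its odds are $\Omega(p)=\bar R(p)/(1-\bar R(p))$. The largest *exponent* and the largest *gain* are

$$\Gamma(p,s)=\sup\frac{d\log\Omega(p)}{d\log p},\qquad \Lambda(p,p',s)=\sup\frac{\Omega(p')}{\Omega(p)} .$$

Both suprema run over all units and all brains, of any size, with signal-to-noise ratio at most $s$.

Averaging many noisy copies of a unit gives an exponent near one.

### 3.2 How Steep a Site Curve Can Be

**Theorem 3.2 (Square-root limit).** Let $0<p<1$ and $s>0$, and put

$$\Gamma_0=\max_{0\le x\le s}\frac{1+x}{1+(1-p)x^2/s}.$$

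(i) The largest exponent satisfies

$$\Gamma_0\;\le\;\Gamma(p,s)\;\le\;1+\min\Big\{s,\sqrt{\frac{s}{1-p}}\Big\}\;\le\;2\Gamma_0 .$$

(ii) Also $\Gamma(p,s)\le(1+\sqrt{1-p})^2\,\Gamma_0$. Hence $\Gamma/\Gamma_0\to1$ as $p\to1$, uniformly in $s$.

The proof compares two signals. One is the signal that the recorded sites contribute to the readout. The other adds up what each unrecorded site would contribute if it alone were added. We show that the mean squared difference of the two, in a suitable norm, is controlled by the noise in the readout. All proofs are in Appendix A.

The table evaluates the bounds when a small fraction of the brain is recorded ($p\to0$).

| Reliability | $s$ | Exponent of our example | Upper bound | Bound $1+s$ |
|---|---|---|---|---|
| 0.8 | 4 | 1.62 | 3 | 5 |
| 0.9 | 9 | 2.08 | 4 | 10 |
| 0.99 | 99 | 5.5 | 10.95 | 100 |

The upper bound also applies to ordinary regression. If a correlation matrix $\Sigma$ has least eigenvalue above $1/(1+s)$, then $(1+s)\Sigma-I$ is the Gram matrix of linearly independent signals of variance $s$. A small multiple of any vector of covariances with these signals is realized by a unit. The mean $R^2$ of a random subset of the predictors is therefore a constant multiple of a site curve, and its logarithmic slope is at most $\Gamma(p,s)$.

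### 3.3 A Ceiling for a Larger Recording

For $0<p<p'\le1$, let $u=1-p/p'$ be the fraction of the larger recording that is new.

**Theorem 3.3 (Largest gain).** For every $s>0$,

$$\frac{\Lambda_0}{5}\le\Lambda(p,p',s)\le5\Lambda_0,\qquad\text{where}\quad \Lambda_0=\frac{p'}{p}\Big(1+\frac{s\,u^2}{1-p}\Big).$$

When $p'=1$, we have $\Lambda=\Lambda_0$.

The factor $p'/p$ is the gain from averaging. The second factor is the most that can be added to it, and it is quadratic in the fraction of new sites.

**Corollary 3.4 (The cost of a jump).** Let $p'\le2p$ and $0<\epsilon\le1/5$. If a site curve has $\bar R(p)\le\epsilon$ and $\bar R(p')\ge1-\epsilon$, then

$$s\ge\frac{1-p}{50\,\epsilon^2u^2}.$$

If $s\ge4(1-p)/(\epsilon^2u^2)$, then some brain whose signals span the unit has such a curve.

### 3.4 Reading the Gaussian Formula

Zhang et al. draw a fixed number of sites independently from a population. Our upper bounds carry over to that scheme.

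**Corollary 3.5 (A fixed number of sites).** Let every site of a population have signal-to-noise ratio at most $s$. Let $\Omega_n$ be the odds of the mean score of $n$ independent sites. For all $m\ge n$,

$$\Omega_m\le(1+o(1))\,\Omega_n\,\min\Big\{\Big(\frac mn\Big)^{1+\sqrt s},\ \ 5\,\frac mn\Big(1+s\Big(1-\frac nm\Big)^2\Big)\Big\}.$$

Here $s$ is fixed and $n\to\infty$. The error is uniform in $m$, the population and the unit.

With unit noise, their Gaussian formula is

$$R(n)=\rho\sum_i\beta_i\frac{\lambda_i}{\lambda_i+\kappa},\qquad \sum_i\frac{\lambda_i}{\lambda_i+\kappa}+\frac1\kappa=n .\tag{2}$$

The $\lambda_i$ are the variances of the components of the population, $\rho\le1$ is the expressible share, and the weights $\beta_i\ge0$ sum to one.

**Proposition 3.6 (The Gaussian formula is nearly the steepest).**

(a) Over all curves (2) with $\sum_i\lambda_i=s$, the largest exponent of the odds in $n$ is $(1+\sqrt{1+s})/2$.

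(b) Over all brains, $\ \liminf_{p\to0}\,\liminf_{s\to\infty}\,\Gamma(p,s)/\sqrt s>0.56$.

For small $p$ and large $s$, the formula reaches $0.5\sqrt s$ to leading order. Some populations exceed $0.56\sqrt s$, and none exceeds $\sqrt s$ to leading order.

### 3.5 Sites with Many Channels

An electrode can supply several time windows, which are recorded or missed together. Let site $j$ have finitely many channels with signals $r_{jc}$, each with its own independent noise of variance one. We require every linear combination of its channels to have signal-to-noise ratio at most $s$. This says that

$$T_j=\sum_c r_{jc}\otimes r_{jc}\preceq sI .$$

Equation (1) holds with $T_S=\sum_{j\in S}T_j$. Let $\Lambda^{\mathrm{many}}$ be the largest gain over these brains, with no limit on the number of channels.

**Theorem 3.7 (Many channels remove the square root).** For $0<p<p'\le1$ and $s>0$,

$$\frac1{33}\,\frac{p'}p\,(1+su)\;\le\;\Lambda^{\mathrm{many}}(p,p',s)\;\le\;\frac{p'}p\,(1+su).$$

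Take $p\le1/2$, large $s$ and $u=1/\sqrt s$. With one channel per site, the odds grow by at most a constant factor. With many channels they can grow by a factor of order $\sqrt s$.

## 4 Discussion

**What can be reported.** A mean reverse score can be accompanied by a ceiling for a larger recording. The ceiling needs an upper bound on the reliability of all sites, including those that were not recorded. It needs no forward model and no smallest variance.

For example, let the reliability be at most 0.9 and the recorded fraction be small. By Theorem 3.2, a quarter more sites can raise a mean score of 0.05 to at most 0.12. At moderate reliability one should use the smaller of the integrated bound of Theorem 3.2 and the upper bound of Theorem 3.7, because the constant in Theorem 3.3 is not optimized.

**Scope of application.** The results concern optimal linear readouts and leave out the loss from finitely many stimuli. They concern means over recordings, and a single recording can still miss a rare class of sites. They bound what more noisy sites would show and do not bound the expressible share, so the impossibility theorem of Zhang et al. stands. Shared noise can be counted as part of the signals, in which case $s$ is measured against the private noise of a site.

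**What remains open.** For small $p$, we place the constant in front of $\sqrt s$ only between 0.56 and 1. The example of Theorem 3.7 uses a very large number of channels, and we do not know whether a fixed number of channels preserves the square root.

## 5 Conclusion

A low reverse score does not show that a unit is absent, but it limits what a larger recording can find. For randomly recorded single-channel sites of bounded reliability, we determined this limit on the mean score up to absolute constants, for arbitrary tuning. The steepest growth is set by the square root of the signal-to-noise ratio.

## A Proofs

### A.1 Setting

We work in the span of $f$ and the signals. For a set $S$, let $Z$ map $z\in\mathbb R^S$ to $\sum_jz_jr_j$, and put

$$A=Z^*Z,\quad T=ZZ^*,\quad P=(I+A)^{-1},\quad w=PZ^*f,\quad g=Zw,\quad h=f-g=(I+T)^{-1}f .$$

The vector $w$ is the best readout, and $R(S)=\langle f,g\rangle$. Notation such as $w(S-j)$ refers to the same quantity for another set. Since $Z^*h=w$,

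$$\langle g,h\rangle=\langle h,Th\rangle=\|w\|^2,\qquad \|h\|^2+\|w\|^2=\langle f,h\rangle=1-R(S).\tag{3}$$

With $\|h\|\ge\langle f,h\rangle$ this gives $\|w\|^2\le R(S)(1-R(S))$. By concavity,

$$W:=\mathbb E\|w\|^2\;\le\;B:=\bar R(1-\bar R).\tag{4}$$

**Removing a site.** For $j\in S$,

$$w(S-j)=w-\frac{w_j}{P_{jj}}Pe_j ,\tag{5}$$

because the right side vanishes at $j$ and solves the normal equations at every other site. Using $AP=I-P$, we get

$$R(S)-R(S-j)=\frac{w_j^2}{P_{jj}},\qquad \langle r_j,h(S-j)\rangle=\frac{w_j}{P_{jj}} .\tag{6}$$

Russo's formula and $1/P_{jj}\le1+A_{jj}\le1+s$ give

$$\Delta:=p\,\frac{d\bar R}{dp}=\mathbb E\sum_{j\in S}\frac{w_j^2}{P_{jj}}\le(1+s)W .\tag{7}$$

The exponent of the curve is $\Delta/B$. Equations (4) and (7) bound it by $1+s$.

**Adding a site.** Let $\nu=p/(1-p)$. Adding one site multiplies the probability of a set by $\nu$. For every function $F$, therefore,

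$$\nu\,\mathbb E\sum_{j\notin S}F(j,S)=\mathbb E\sum_{j\in S}F(j,S-j).\tag{8}$$

The same identity holds for ordered pairs of distinct sites, with $\nu^2$ in place of $\nu$.

**Adding noise.** For $\tau\ge1$ let $G=(\tau+T)^{-1}$. This is the concave function $x\mapsto x/(1+(\tau-1)x)$ applied to $(I+T)^{-1}$. Jensen's inequality for the averaged spectral measure of $f$ gives

$$\mathbb E\langle f,Gf\rangle\le\frac{1-\bar R}{\theta},\qquad \theta:=1+(\tau-1)(1-\bar R).\tag{9}$$

The brain with signals $r_j/\sqrt\tau$ has mean score $1-\tau\,\mathbb E\langle f,Gf\rangle$. By (9) and monotonicity, its odds $\Omega_\tau$ satisfy

$$\Omega/\tau\le\Omega_\tau\le\Omega.\tag{10}$$

### A.2 The Main Lemma

Write $\|y\|_G^2=\langle y,Gy\rangle$. For $j\notin S$ let $\ell_j=\|r_j\|_G^2\le s/\tau$, and define

$$b=\nu\sum_{j\notin S}\frac{w_j(S+j)}{1+\ell_j}\,r_j .$$

The Sherman–Morrison formula gives $G(S+j)r_j=Gr_j/(1+\ell_j)$. By (8), every vector-valued function $y(S)$ satisfies

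$$\mathbb E\langle b,Gy\rangle=\mathbb E\sum_{j\in S}w_j\,\langle Gr_j,\,y(S-j)\rangle .\tag{11}$$

**Lemma A.1.** $\ \mathbb E\|b-g\|_G^2\le(1+\nu s/\tau)\,W$.

*Proof.* Let $K=Z^*GZ=A(\tau+A)^{-1}$, so that $0\preceq K\preceq I$. Put

$$U=\mathbb E\,w^\top Kw=\mathbb E\|g\|_G^2,\qquad Y=\mathbb E\sum_{j\in S}\frac{w_j^2}{P_{jj}}(KP)_{jj}.$$

Equation (11) with $y=g$, together with (5), gives

$$\mathbb E\langle b,Gg\rangle=U-Y.\tag{12}$$

It remains to bound $\mathbb E\|b\|_G^2$. For $j,k\notin S$ let $c_{jk}=\langle r_j,Gr_k\rangle$ and $\Xi_{jk}=c_{jk}/\sqrt{(1+\ell_j)(1+\ell_k)}$. The matrix $\Xi$ is positive semidefinite, with entries in $(-1,1)$. By the Schur product theorem, its entrywise powers are positive semidefinite. Hence the matrix with entries

$$\frac{\Xi_{jk}}{1-\Xi_{jk}^2}=\Xi_{jk}+\Xi_{jk}^3+\Xi_{jk}^5+\cdots$$

dominates $\Xi$. Evaluating both quadratic forms at the vector with entries $w_j(S+j)/\sqrt{1+\ell_j}$ gives

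$$\|b\|_G^2\le\nu^2\sum_{j,k\notin S}w_j(S+j)\,w_k(S+k)\,\frac{c_{jk}}{(1+\ell_j)(1+\ell_k)-c_{jk}^2}.\tag{13}$$

For $j=k$ the fraction is $\ell_j/(1+2\ell_j)\le s/\tau$. By (8), the expected sum of these terms is at most $(\nu s/\tau)W$.

For $j\ne k$ the fraction equals $K_{jk}(S+j+k)$. Indeed, by the Woodbury formula, the block of $K(S+j+k)$ on $\{j,k\}$ is

$$I-\begin{pmatrix}1+\ell_j&c_{jk}\\c_{jk}&1+\ell_k\end{pmatrix}^{-1}.$$

By (8) for pairs and then (5), the expected sum of the terms with $j\ne k$ is

$$\mathbb E\sum_{\substack{j,k\in S\\ j\ne k}}K_{jk}\,w_j(S-k)\,w_k(S-j)
=\mathbb E\sum_{j,k\in S}K_{jk}\Big(w_j-\frac{P_{jk}}{P_{kk}}w_k\Big)\Big(w_k-\frac{P_{jk}}{P_{jj}}w_j\Big).$$

We included $j=k$ on the right because those terms vanish. Let $C_{jk}=P_{jk}/\sqrt{P_{jj}P_{kk}}$, and let $\circ$ denote the entrywise product. Expanding the two brackets gives

$$U+\mathbb E\,w^\top(K\circ C\circ C)\,w-2Y .$$

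The matrix $C$ is positive semidefinite with unit diagonal. A second use of the Schur product theorem gives $(I-K)\circ C\circ C\succeq0$, that is, $K\circ C\circ C\preceq I$. Therefore

$$\mathbb E\|b\|_G^2\le U-2Y+(1+\nu s/\tau)W .$$

By (12), $\mathbb E\|b-g\|_G^2=\mathbb E\|b\|_G^2-2(U-Y)+U$. The terms in $U$ and $Y$ cancel. ∎

### A.3 Proof of the Upper Bounds in Theorem 3.2

By (8) and (6),

$$\mathbb E\langle b,h\rangle=\mathbb E\sum_{j\in S}\frac{w_j^2/P_{jj}}{1+\ell_j(S-j)}\ge\frac{\Delta}{1+s/\tau}.$$

Equation (3) gives $\mathbb E\langle g,h\rangle=W$, and (11) with $y=f$ gives $\mathbb E\langle b-g,Gf\rangle=0$. Hence

$$\frac{\Delta}{1+s/\tau}\le W+\mathbb E\langle b-g,\;h-\theta Gf\rangle .$$

By (3) and (9),

$$\begin{aligned}
\mathbb E\|h-\theta Gf\|_{G^{-1}}^2&=\tau(1-\bar R)-(\tau-1)W-2\theta(1-\bar R)+\theta^2\,\mathbb E\langle f,Gf\rangle\\
&\le(\tau-\theta)(1-\bar R)-(\tau-1)W=(\tau-1)(B-W).
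\end{aligned}$$

Let $c=\tau-1+\nu s$, which is at least $(\tau-1)(1+\nu s/\tau)$. The Cauchy–Schwarz inequality and Lemma A.1 give

$$\frac{\Delta}{1+s/\tau}\le W+\sqrt{c\,W(B-W)} .$$

Write the left side as $(1+x)W$. Then $x\le s$ by (7). If $x>0$, the inequality says that $B\ge(1+x^2/c)W$. If $x\le0$, the left side is at most $B$. In both cases,

$$\frac\Delta B\le\Big(1+\frac s\tau\Big)\max_{0\le x\le s}\frac{1+x}{1+x^2/c}.\tag{14}$$

Differentiation shows that

$$\max_{x\ge0}\frac{1+x}{1+x^2/c}=\frac{1+\sqrt{1+c}}2,\qquad\text{attained at } x=\sqrt{1+c}-1.\tag{15}$$

**Part (i).** For $s\ge1$ take $\tau=s$. Then $1+c=s/(1-p)$, and (14) and (15) give $\Delta/B\le1+\sqrt{s/(1-p)}$. The bound $1+s$ was shown after (7), and it is the smaller of the two when $s<1$. The last inequality of part (i) follows by taking $x=\min\{s,\sqrt{s/(1-p)}\}$ in the definition of $\Gamma_0$.

**Part (ii).** Let $\eta=\sqrt{1-p}$ and $\tau=1+s/\eta$. Then $1+s/\tau\le1+\eta$ and $c\le(1+\eta)s/(1-p)$. The right side of (14) is thus at most $(1+\eta)^2\Gamma_0$. ∎

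### A.4 A Steep Brain

Fix $\gamma\in(0,1)$ and an integer $k\ge1$. Let $X$ be an $N\times d$ standard Gaussian matrix with rows $x_i$, where $d=\lfloor\gamma N\rfloor$. The brain has $k$ sites with each of the signals

$$r_i=\sqrt{s/\gamma}\;(X^\top X)^{-1/2}x_i .$$

These signals span $\mathbb R^d$. The unit $f$ is uniform on the sphere of $\mathbb R^d$ and independent of $X$.

**Lemma A.2.** As $N\to\infty$, $\max_i\|r_i\|^2\to s$ in probability. The odds of $R(S)$ converge in probability to the unique solution $\omega=\omega(p)\ge0$ of

$$\mathbb E\,\frac{1+\omega}{1+(1-\gamma)\omega+sD}=1,\qquad D\sim\operatorname{Binomial}(k,p).\tag{16}$$

*Proof.* The left side is strictly increasing in $\omega$, is at most one at zero, and tends to $1/(1-\gamma)$. So the solution is unique.

Let $D_i$ be the number of recorded copies of $r_i$. Put

$$m_i=1+sD_i/\gamma,\quad M=\sum_im_ix_ix_i^\top,\quad M_i=M-m_ix_ix_i^\top,\quad q_i=x_i^\top M_i^{-1}x_i,\quad q=\operatorname{tr}M^{-1}.$$

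The least singular value of an $n\times d$ standard Gaussian matrix is below $\sqrt n-\sqrt d-t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). Since $m_i\ge1$, all the $M_i$ therefore dominate $c_\gamma NI$ with probability tending to one, for a constant $c_\gamma>0$.

When $M_i\succeq c_\gamma NI$, the conditional fourth moment of $q_i-\operatorname{tr}M_i^{-1}$ given $M_i$ is $O((\operatorname{tr}M_i^{-2})^2)=O(N^{-2})$. Also $0\le\operatorname{tr}M_i^{-1}-q\le\|M_i^{-1}\|$, because the two inverses differ by a positive matrix of rank one. A union bound gives $\max_i|q_i-q|\to0$ in probability.

By the Sherman–Morrison formula,

$$d=\sum_i\frac{m_iq_i}{1+m_iq_i},\qquad \operatorname{tr}(I+T_S)^{-1}=\operatorname{tr}(M^{-1}X^\top X)=\sum_i\frac{q_i}{1+m_iq_i}.$$

The $m_i$ are independent and bounded. The first identity therefore shows that $q$ converges to the solution $q_*$ of $\mathbb E(1+m_1q_*)^{-1}=1-\gamma$. The second shows that $d^{-1}\operatorname{tr}(I+T_S)^{-1}\to(1-\gamma)q_*/\gamma$.

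Over the random unit, $1-R(S)$ has this normalized trace as its mean and has variance at most $2/d$. Substituting $1/(1+\omega)=(1-\gamma)q_*/\gamma$ gives (16).

Finally, the case $p=0$ has $q_*=\gamma/(1-\gamma)$. It gives $x_i^\top(X^\top X)^{-1}x_i\to\gamma$ uniformly in $i$, which is the first claim. ∎

**From the limit to finite brains.** Pass to a subsequence along which the site curves converge almost surely at all rational $p$, and fix a realization. By monotonicity these deterministic curves converge everywhere to $\omega/(1+\omega)$.

Their derivatives converge as well. With $L=ks/\gamma$ we have $0\preceq T_S\preceq LI$, and so

$$1-\bar R(p)=\sum_{n\ge0}(1+L)^{-n-1}\,\mathbb E\langle f,(L-T_S)^nf\rangle .$$

The $n$th expectation is a polynomial in $p$ of degree at most $n$, bounded by $L^n$ on $[0,1]$. Markov's polynomial inequality bounds its second derivative by $4n^4L^n$. The second derivatives of the site curves are thus bounded uniformly in $N$, and convergence of the first derivatives follows.

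We apply this with $s'<s$, so that large brains satisfy the constraint, and let $s'\uparrow s$. The exponents and gains of $\omega$ are therefore lower bounds for $\Gamma$ and $\Lambda$.

**The lower bound in Theorem 3.2.** Take $k=1$ and put $\mu=\gamma\omega/s$. Equation (16) becomes

$$p=\mu(1+\ell),\qquad \ell=\frac{s(1-\mu)}{1+s\mu/\gamma},\tag{17}$$

and $\mu$ increases from 0 to 1 with $p$. We have $d\log\ell/d\log\mu=-(1-\ell/s)/(1-\mu)$ and $(1+\ell)(1-\mu)=1-p+\ell$. Hence

$$\frac{d\log\omega}{d\log p}=\frac{1-p+\ell}{1-p+\ell^2/s}=\frac{1+x}{1+(1-p)x^2/s},\qquad x=\frac{\ell}{1-p}.$$

At fixed $p$, equation (17) gives $\ell\to0$ as $\gamma\to0$, and $\ell\to s(1-p)$ as $\gamma\to1$. So $x$ takes every value in $(0,s)$, and $\Gamma\ge\Gamma_0$. ∎

### A.5 Proof of Theorem 3.3 and Corollary 3.4

**Lemma A.3.** With any number of channels, $\Omega(p')\le\frac{p'}p(1+su)\,\Omega(p)$.

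*Proof.* Draw $S'$ at rate $p'$, and obtain $S$ by keeping each of its sites with probability $1-u$. Let $w_j$ be the weights of site $j$ in the best readout of $S'$. Read $S$ with the weights $\alpha w_j/(1-u)$.

Put $R_1=\bar R(p')$. The response of site $j$, weighted by $w_j$, has variance at most $(1+s)\|w_j\|^2$. Equation (4) holds for any number of channels. The mean explained variance of our readout therefore gives

$$\bar R(p)\ge2\alpha R_1-\alpha^2\Big(R_1+\frac{u}{1-u}(1+s)R_1(1-R_1)\Big).$$

Optimizing $\alpha$ yields $1/\Omega(p)\le\big(1+\frac u{1-u}(1+s)\big)/\Omega(p')$. The bracket equals $(1+su)/(1-u)$. ∎

Write $v=su^2/(1-p)$, so that $\Lambda_0=(p'/p)(1+v)$.

**Upper bound.** If $u\ge(1-p)/4$, then $su\le4v$ and Lemma A.3 suffices. Otherwise $p\ge\frac34p'$ and $1-p'\ge\frac34(1-p)$. Let $\tau=1+v$. Integrating Theorem 3.2 for the brain with signals $r_j/\sqrt\tau$ gives

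$$\log\frac{\Omega_\tau(p')}{\Omega_\tau(p)}\le\log\frac{p'}p+\sqrt{\frac s\tau}\;\frac{p'-p}{p\sqrt{1-p'}}\le\log\frac{p'}p+\Big(\frac43\Big)^{3/2}.$$

Since $(4/3)^{3/2}<\log5$, equation (10) gives $\Omega(p')/\Omega(p)\le5\tau p'/p=5\Lambda_0$.

**Lower bound.** In (17), $\ell$ decreases with $\mu$. So $\omega(p')/\omega(p)\ge p'/p$. Equation (17) can also be written as

$$p=(1-\gamma)\mu+\gamma\,\frac{\mu+\omega}{1+\omega}.$$

The last fraction lies between $\omega/(1+\omega)$ and 1. With $\gamma=(p+p')/2$ it follows that

$$\omega(p)\le\frac p{\gamma-p}=\frac{2p}{up'},\qquad \omega(p')\ge\frac{s(p'-\gamma)}{\gamma(1-\gamma)}\ge\frac{su}{2(1-p)}.\tag{18}$$

Hence

$$\Lambda\ge\frac{p'}p\max\{1,v/4\}\ge\frac{\Lambda_0}5.\tag{19}$$

For $p'=1$, let $\gamma\to1$ instead. The gain $1/\mu=(1+\ell)/p$ tends to $(1+s(1-p))/p=\Lambda_0$, which is also the bound of Lemma A.3. ∎

**Corollary 3.4.** A jump has gain at least $(1-\epsilon)^2/\epsilon^2\ge0.64/\epsilon^2$. Theorem 3.3 bounds the gain by $10(1+v)$. Since $1\le0.04/\epsilon^2$, we get $v\ge0.024/\epsilon^2$, which gives the first claim.

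For the second claim, equation (1) gives

$$\frac1{1-R(S)}=\min_{\langle f,y\rangle=1}\langle y,(I+T_S)y\rangle .\tag{20}$$

The odds of $R(S)$ are therefore the minimum of $\|z\|^2+\sum_{j\in S}\langle r_j,f+z\rangle^2$ over $z\perp f$. Multiplying the component of every signal along $f$ by $t\in(0,1]$ multiplies these odds by $t^2$. It increases no signal variance, and the signals of Section A.4 still span $\mathbb R^d$.

Take $t^2=\epsilon u/2$ in the brain of (18). The limiting odds are at most $\epsilon$ at $p$, and at least $\epsilon v/4\ge1/\epsilon$ at $p'$. The limiting scores then satisfy the two required inequalities strictly, so a finite brain satisfies them too. ∎

### A.6 Proof of Corollary 3.5

A bound $\Omega(p')\le L\,\Omega(p)$ with $L\ge1$ says that $\bar R(p')\le\psi(\bar R(p))$, where $\psi(x)=Lx/(1+(L-1)x)$. This function is concave, so the bound survives averaging over brains.

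Draw a brain of $N$ independent sites from the population, take $p=n/N$ and $p'=m/N$, and let $N\to\infty$. Theorems 3.2 and 3.3 give the claim, without an error term, for Poisson numbers of sites with means $n$ and $m$.

Let $R_n$ be the mean score of exactly $n$ sites. We may assume that it is positive. Exchangeability, (6) and (4) give

$$n(R_n-R_{n-1})\le(1+s)R_n(1-R_n),$$

and hence $\Omega_{n-1}\ge(1-(1+s)/n)\,\Omega_n$. For $n\ge2(1+s)$ it follows that

$$0\le\log\Omega_n-\log\Omega_{n-1}\le2(1+s)/n .$$

For $|k-n|\le n^{2/3}$, both $R_k/R_n$ and $(1-R_k)/(1-R_n)$ are therefore $1+O_s(n^{-1/3})$. For every $k$, the first ratio is at most $\max\{1,k/n\}^{2(1+s)}$. The second is at most $1+ns$, by (1).

The Poisson tails outside this window contribute $o(1)$ against these polynomial bounds. So the odds for a Poisson number of sites with mean $n$ are $(1+o(1))\Omega_n$, uniformly in the population and the unit. The same holds at every $m\ge n$. ∎

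### A.7 Proof of Proposition 3.6

**Part (a).** Let $y_i=\lambda_i/(\lambda_i+\kappa)$ and $\ell=\sum_i\lambda_i(1-y_i)$, so that $n=(1+\ell)/\kappa$. Concavity and the Cauchy–Schwarz inequality give

$$-\kappa\frac{dR}{d\kappa}=\rho\sum_i\beta_iy_i(1-y_i)\le R(1-R),\qquad
-\kappa\frac{dn}{d\kappa}=\frac{1+\sum_i\lambda_i(1-y_i)^2}{\kappa}\ge\frac{1+\ell^2/s}{\kappa}.$$

The exponent is thus at most $(1+\ell)/(1+\ell^2/s)$. For a flat spectrum and $\rho=1$ both inequalities are equalities, and $\ell$ takes every value in $(0,s)$. Equation (15) gives the claim.

**Part (b).** Use the brain of Section A.4 with $k=\lceil2/p\rceil$. With $c=1+(1-\gamma)\omega$, equation (16) reads

$$F(c,p):=\mathbb E\,\frac{c-\gamma}{c+sD}=1-\gamma .$$

At fixed $\gamma$, the exponent of $\omega$ is $-p\,\partial_pF/((c-1)\,\partial_cF)$.

Fix $p$ and $x>0$. For large $s$, the value $c=x\sqrt s$ solves the equation when

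$$\gamma=\frac{1-c\phi}{1-\phi}\in(0,1),\qquad \phi=\mathbb E\,\frac1{c+sD}.$$

Let $P_0=(1-p)^k$ and $H=\mathbb E[D^{-1};D\ge1]$. As $s\to\infty$,

$$\gamma\to1-P_0,\qquad -p\,\partial_pF\to kp(1-p)^{k-1},\qquad \sqrt s\,c\,\partial_cF\to\frac{P_0(1-P_0)}x+xH .$$

Optimizing $x$ gives

$$\liminf_{s\to\infty}\frac{\Gamma(p,s)}{\sqrt s}\ge\frac{kp(1-p)^{k-1}}{2\sqrt{P_0(1-P_0)H}} .$$

As $p\to0$, $D$ tends to a Poisson variable with mean two. The right side tends to

$$\Big((1-e^{-2})\sum_{n\ge1}\frac{2^n}{n\,n!}\Big)^{-1/2}>(0.8647\times3.685)^{-1/2}>0.56 .\qquad∎$$

### A.8 Proof of Theorem 3.7

The upper bound is Lemma A.3. If $u\ge(1-p)/2$, Theorem 3.3 gives the lower bound with the constant $1/10$. So let $u<(1-p)/2$, which implies $p'\le2p$ and $1-p'\ge(1-p)/2$. We show that

$$\Lambda^{\mathrm{many}}\ge su/16.\tag{21}$$

With (19) this gives $\Lambda^{\mathrm{many}}\ge(p'/p)\max\{1,su/32\}$, which proves the theorem.

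**The brain.** Fix an integer $M$ and positive weights $\pi_0,\dots,\pi_M$. Let $(J_1,\dots,J_M)$ be a uniformly random tuple of distinct sites out of $N$. Our Hilbert space consists of the symmetric functions $\phi$ of this tuple, with

$$\|\phi\|^2=\sum_{k=0}^M\pi_k\,\mathbb E\,\phi_k^2,\qquad \phi_k=\mathbb E[\phi\mid J_1,\dots,J_k].$$

The unit is the normalized constant function. Site $j$ is defined by

$$\langle\phi,T_j\phi\rangle=s\sum_{k=0}^M\pi_k\,\mathbb E\big[\phi_k^2\,\mathbf 1\{j\in\{J_1,\dots,J_k\}\}\big].$$

Then $0\preceq T_j\preceq sI$, and the spectral decomposition of $T_j$ supplies the channels.

Let $\xi_i=\mathbf 1\{J_i\in S\}$ and $V_k=\xi_1+\dots+\xi_k$. Since $\langle1,\phi\rangle=\phi_0\sum_k\pi_k$, equation (20) gives

$$\frac{\sum_k\pi_k}{1-R(S)}=\min_{\phi_0=1}\sum_{k=0}^M\pi_k\,\mathbb E\big[\phi_k^2(1+sV_k)\big].\tag{22}$$

**Many sites.** The minimizer in (22) is unique, so it is invariant under the permutations of the sites that preserve $S$. It is therefore a function of $V_M$, and (22) is a strictly convex quadratic problem in $M+1$ variables.

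As $N\to\infty$ with $|S|/N\to p$, the law of $(\xi_1,\dots,\xi_M)$ tends to that of independent Bernoulli($p$) variables, which has full support. The minimum thus converges in probability to its value $\mathcal E_M(p)$ for that law. Because $\Omega(p')\ge\Omega(p)$, the gain is at least $(1+\Omega(p'))/(1+\Omega(p))$. Hence

$$\Lambda^{\mathrm{many}}\ge\mathcal E_M(p')/\mathcal E_M(p).\tag{23}$$

**Reduction to a chain.** Put $\chi_i=(p-\xi_i)/(1-p)$. It has mean zero and variance $\nu=p/(1-p)$, and it equals $-1$ when $\xi_i=1$. Expand

$$\phi=\sum_{m=0}^My_m\,e_m(\chi_1,\dots,\chi_M)$$

in elementary symmetric polynomials. Then $y_0=1$ and $\phi_k=\sum_my_me_m(\chi_1,\dots,\chi_k)$. On the event $\xi_k=1$ this equals $\sum_{m\ge1}(y_{m-1}-y_m)\,e_{m-1}(\chi_1,\dots,\chi_{k-1})$.

By symmetry, $\mathbb E[\phi_k^2V_k]=kp\,\mathbb E[\phi_k^2\mid\xi_k=1]$. Orthogonality now gives

$$\mathbb E\phi_k^2=\sum_m\binom km\nu^my_m^2,\qquad \mathbb E[\phi_k^2V_k]=(1-p)\sum_{m\ge1}m\binom km\nu^m(y_{m-1}-y_m)^2 .$$

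With $a_m=\sum_{k\le M}\pi_k\binom km$ we obtain

$$\mathcal E_M(p)=\min_{y_0=1}\Big\{\sum_{m=0}^Ma_m\nu^my_m^2+s(1-p)\sum_{m=1}^Mm\,a_m\nu^m(y_{m-1}-y_m)^2\Big\}.\tag{24}$$

The same formula holds at $p'$, with $\nu'=p'/(1-p')$.

**The weights.** Let $c_m=\binom{2m}m4^{-m}$, so that $\sum_mc_mz^m=(1-z)^{-1/2}$. The sequence $mc_m^2$ increases from $1/4$ at $m=1$. Hence $1/(mc_m)\le4c_m$ for $m\ge1$. Put

$$\nu_0=\sqrt{\nu\nu'},\qquad z=\frac{\nu}{\nu_0}=\frac{\nu_0}{\nu'}<1,\qquad \pi_k=\sqrt{\frac{\nu_0}{1+\nu_0}}\;\frac{c_k}{(1+\nu_0)^k}.$$

Then $\sum_{k\ge0}\pi_k(1+t)^k=(1-t/\nu_0)^{-1/2}$ for $0\le t<\nu_0$. Comparing coefficients shows that $a_m$ increases to $c_m\nu_0^{-m}$ as $M\to\infty$.

At $p$, the choice $y_m=1$ for all $m$ in (24) gives $\mathcal E_M(p)\le(1-z)^{-1/2}$.

At $p'$, fix $n\le M$ and apply the Cauchy–Schwarz inequality to $1=y_n+\sum_{m=1}^n(y_{m-1}-y_m)$. This gives

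$$\frac1{\mathcal E_M(p')}\le\frac1{a_n\nu'^{\,n}}+\frac1{s(1-p')}\sum_{m=1}^n\frac1{m\,a_m\nu'^{\,m}} .$$

Let $M\to\infty$, so that $a_m\nu'^{\,m}\to c_mz^{-m}$, and then let $n\to\infty$. The first term vanishes, and

$$\limsup_{M\to\infty}\frac1{\mathcal E_M(p')}\le\frac1{s(1-p')}\sum_{m\ge1}\frac{z^m}{mc_m}\le\frac{4\,(1-z)^{-1/2}}{s(1-p')} .$$

Finally, $1-z\ge(1-z^2)/2=u/(2(1-p))$. By (23),

$$\Lambda^{\mathrm{many}}\ge\frac{s(1-p')(1-z)}4\ge\frac{su}{8}\cdot\frac{1-p'}{1-p}\ge\frac{su}{16}.$$

This is (21). ∎
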